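# Nonlinear Column Subset Selection: Raw Features Can Replace a Learned Encoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised LassoNet keeps a few raw features and reconstructs the others with a nonlinear decoder. Its premise is that the number of features needed should follow the latent dimension of the data, not its linear rank. We prove this for polynomial latent models, with no incoherence or conditioning assumption. Suppose the data are close to a degree-$r$ polynomial image of $k$ Gaussian factors. A linear decoder can then require $\binom{k+r}{r}-1$ features. We show that $O(k\log(r+1))$ features suffice for a nonlinear decoder, which is optimal up to a factor $\log\log r$. With probability $1-\delta$, the error exceeds that of the latent model by a factor depending only on $k$, $r$ and $\delta$. For fixed $r$, a set of $\tilde O(k/\varepsilon)$ features comes within $1+\varepsilon$ of the best encoder of all the features in the small-noise limit, outside an event of probability $\delta$. The proofs use multilinear identities of high multiplicity and a new bound on the leverage scores of random polynomial matrices.

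## 1 Introduction

### 1.1 Background

An autoencoder can summarize thousands of measurements by a few numbers, but it needs every measurement to compute them. When measuring is the expensive step, one would rather keep some of the original features and predict the rest. Lemhadri et al. (2021) do this with the unsupervised version of LassoNet. On protein data they match the error of a low-rank method with about half of the proteins, and they attribute the gain to nonlinear low-dimensional structure.

A small example shows how large the gain can be. Let the features be the products $z_az_b$, $a<b$, of $k$ latent factors. They are linearly independent, so a linear decoder needs all $\binom k2$ of them. Yet $2k-3$ of them determine the others, because

$$z_az_b=\frac{(z_1z_a)(z_2z_b)}{z_1z_2}.$$

This formula is unstable near $z_1z_2=0$. Some failure of this kind is unavoidable: every coordinate vector belongs to the model, so no proper subset of the features works at every latent point. A general model offers no such formula, and the features that matter can change from one latent point to another. *Is there always one small set of features that works for almost all of the data? How much accuracy does it lose against a learned encoder?*

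Section 2 sets up these questions and Section 3 states our answers. Section 4 describes the selection procedures. Section 5 gives examples that limit what can be proved, and Section 6 extends the main tool to experimental design. Proofs are in the appendix.

### 1.2 Related Works

Earlier guarantees fall into three groups.

- **Linear decoders.** Any matrix has $N$ columns whose span is within a factor $N+1$ of the best rank-$N$ approximation in squared error (Deshpande et al., 2006). The factor becomes $1+\varepsilon$ with $O(N/\varepsilon)$ columns (Guruswami and Sinop, 2012). These results need no incoherence, but in our setting the rank $N$ is of order $k^r$.
- **Dense measurements.** About $k$ random linear combinations, up to logarithms, embed a $k$-dimensional manifold or the range of a generative network (Baraniuk and Wakin, 2009; Bora et al., 2017). Each combination reads all the features.
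- **Coordinates of nonlinear models.** Known sampling bounds scale with a worst-case coherence or Christoffel function (Király and Theran, 2013; Berk et al., 2022; Adcock et al., 2023). Such worst-case quantities are maximal in the example above. Otto and Rowley (2022) select coordinates greedily from secants and compare their number with the smallest possible one, without bounding that number.

Nonlinear feature selection is also the basis of concrete autoencoders (Abid et al., 2019) and of neural sensor placement (Williams et al., 2022). We know of no earlier relative-error guarantee that needs no coherence assumption and uses fewer features than the linear rank.

Our tools have several sources. The noiseless case of Theorem 1 is elementary field theory, and we do not claim it as new. Auxiliary polynomials of high multiplicity go back to Thue and Siegel; see Dvir et al. (2013). Klartag and Regev (2011) used hypercontractivity to show that random subspaces sample small sets, and Lemma 9 is a simple Gaussian variant of their idea. Least squares on rows sampled by leverage is due to Drineas et al. (2008).

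### 1.3 Proposed Method

We use two procedures. The first starts from all the features and deletes a fixed fraction in each round, using an algebraic identity to certify that they can be recovered. The second samples features according to their leverage in the tangent spaces of the model. For fixed degree $r$ and failure probability $\delta$, they compare with linear selection as follows.

| | Features | Error factor | Noise level |
|---|---|---|---|
| Linear selection | $O(k^r/\varepsilon)$ | $1+\varepsilon$ | any |
| Theorem 1 | $O(k)$ | $e^{\tilde O(k)}$ | any |
| Theorem 2 | $\tilde O(k/\varepsilon)$ | $1+\varepsilon$ | small |

Neither the feature counts nor the error factors depend on the number of available features or on the coefficients of the model.

## 2 Problem Formulation

Let $Z\sim N(0,I_k)$, and let $P=(p_1,\dots,p_d)$ consist of real polynomials of degree at most $r\ge1$. For example, $P$ may be a network of any width with $h$ hidden layers and quadratic activations, in which case $r=2^h$. The data vector is

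$$X=P(Z)+\xi,\qquad \nu^2=\mathbb E\|\xi\|^2<\infty .$$

The residual $\xi$ is arbitrary. It may depend on $Z$, have nonzero mean, or be concentrated on a few features, so it covers both noise and misspecification.

We seek a small set $S\subseteq\{1,\dots,d\}$ and a measurable decoder $D$ for which $\|X-D(X_S)\|$ is comparable to $\nu$. The set and the decoder may depend on the model. The selection is global: every observation uses the same $S$.

## 3 Our proposal: nonlinear column subset selection

### 3.1 Background and notation

- $\gamma$ is the law of $Z$, and $\|a\|_\gamma^2=\mathbb E\,a(Z)^2$.
- $N=\binom{k+r}{r}$ is the dimension of the space of polynomials of degree at most $r$.
- $m=100\,k\lceil\log_2(r+1)\rceil$.
- $J(z)\in\mathbb R^{d\times k}$ is the Jacobian of $P$, and $\mathcal T_z$ is its column space.
- $\ell_j(z)=\|\Pi_{\mathcal T_z}e_j\|^2$ is the leverage of feature $j$ at $z$, where $\Pi$ denotes orthogonal projection.
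- For a multilinear polynomial $Q$ and an index set $U$, $\partial_UQ$ is the derivative of $Q$ once in each variable of $U$.
- $C$ is an absolute constant, and $C_r$ depends only on $r$.

### 3.2 Formulation

The first result holds at every noise level.

**Theorem 1.** *For every $\delta\in(0,1/2)$ there are a set $S$ with $|S|<m$ and a decoder $D$ such that*

$$\mathbb P\big(\|X-D(X_S)\|\le\Gamma\nu\big)\ge1-\delta,\qquad \Gamma=(N/\delta)^{Crm\log N}.$$

The factor $\Gamma$ is large, but it is uniform over all models. The features may have very different scales, and the range of $P$ may be arbitrarily thin or come arbitrarily close to itself.

The second result reduces the factor to $1+\varepsilon$ when the noise is small. Write

$$X^\eta=P(Z)+\eta\xi,\qquad \mathrm{OPT}(\eta)=\mathbb E\inf_{z}\|X^\eta-P(z)\|^2 .$$

Thus $\mathrm{OPT}(\eta)$ is the least error that the decoder $P$ can achieve with an unrestricted encoder of all $d$ features.

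**Theorem 2.** *Let $\varepsilon,\delta\in(0,1/2)$ and $L=\log(2k/(\varepsilon\delta))$. There are a set $S$ with*

$$|S|\le C_r\,k\,L^{2r-2}\,(L+1/\varepsilon),$$

*a decoder $D$, and a set $G\subseteq\mathbb R^k$ with $\gamma(G)\ge1-\delta$, none depending on $\eta$, such that*

$$\limsup_{\eta\downarrow0}\frac{\mathbb E\big[\|X^\eta-D(X^\eta_S)\|^2\,\mathbf 1\{Z\in G\}\big]}{\eta^2}\le(1+\varepsilon)\lim_{\eta\downarrow0}\frac{\mathrm{OPT}(\eta)}{\eta^2}.$$

Both results carry over to downstream tasks. For any $1$-Lipschitz predictor $f$, replacing $f(X)$ by $f(D(X_S))$ changes the prediction by at most the reconstruction error.

## 4 Selection

### 4.1 Pruning from dense to sparse

Any $m$ polynomials $q=(q_1,\dots,q_m)$ of degree at most $r$ in $k$ variables satisfy a nonzero multilinear identity $Q(q(z))\equiv0$. One can solve this identity for one of its variables, but the resulting formula may be arbitrarily unstable.

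We therefore choose $Q$ so that its derivatives up to order $m/4$ also vanish on the model. We then divide by the derivative that is largest at the scale of the noise. This removes the dependence on conditioning and recovers a quarter of the variables at once.

**Proposition 3.** *Let $q_1,\dots,q_m$ have degree at most $r$, and let $t>0$ and $\beta\in(0,1/2)$. There are $T\subseteq\{1,\dots,m\}$ with $|T|>m/4$ and $G\subseteq\mathbb R^k$ with $\gamma(G)\ge1-\beta$ such that, for all $z,z'\in G$,*

$$\max_{i\notin T}|q_i(z')-q_i(z)|\le t\quad\Longrightarrow\quad\max_{j\in T}|q_j(z')-q_j(z)|\le Bt .$$

*Here $B=2^{m+2}\beta^{-1}(2c_0rm/\beta)^{rm}$, and $c_0\ge1$ is an absolute constant.*

> **Algorithm 1: Algebraic pruning**
>
> **Input:** $P$, noise levels $\omega_1,\dots,\omega_d>0$, and $\delta$.
>
> 1. Set $R=\lceil8\log N\rceil$, $\beta=\delta/(2N)$ and $t_i=4\sqrt{m/\delta}\,B^{R-i}$.
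> 2. Put $q_j=p_j/\omega_j$. Choose $S_0$ with $|S_0|\le N$ such that every $q_j$ is a linear combination of $(q_i)_{i\in S_0}$ with coefficients in $[-2,2]$.
> 3. For $i=1,\dots,R$, form as many disjoint groups of size $m$ in $S_{i-1}$ as possible. From each group, delete the set $T$ given by Proposition 3 with $t=t_i$. Call the remaining set $S_i$.
> 4. Return $S_R$.

### 4.2 Sampling by tangent leverage

At a single latent point the leverages sum to at most $k$, so about $k\log k$ sampled features describe the tangent space there. The difficulty is that the leverages move with $z$. The sum of their suprema can be of order $k^2$, as in the example of Section 1.1. Our main tool shows that the sum of their high quantiles is nearly linear in $k$. It applies to any polynomial matrix, not only to Jacobians.

**Theorem 4.** *Let $J(z)$ be a $d\times k$ matrix whose entries are polynomials of degree at most $s$ in a standard Gaussian vector of any dimension. Let $\ell_j(z)$ be its row leverages. For $\beta\in(0,1/2)$ define*

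$$u_j=\inf\{u\ge0:\ \mathbb P(\ell_j(Z)>u)\le\beta\}.$$

*Then, with $n=\lceil4\log^2(1/\beta)\rceil$,*

$$\sum_{j=1}^du_j\le4k\binom{n+s}{s}.$$

The proof restricts $z$ to a random subspace of dimension $n$. This subspace is large enough to meet a given set of probability $\beta$ with constant probability. It is also small enough that all the column spaces along it lie in one space of dimension at most $k\binom{n+s}{s}$.

> **Algorithm 2: Tangent sampling**
>
> **Input:** $P$, $\varepsilon$ and $\delta$.
>
> 1. Set $K=\max\{24\log(16k/\delta),\,72/\varepsilon\}$ and $\beta=\delta^2/(256KN)$.
> 2. Keep each feature $j$ independently with probability $\pi_j=\min\{1,Ku_j\}$. Set $w_j=1/\pi_j$ if it is kept and $w_j=0$ otherwise.
> 3. Choose $S^*$ with $|S^*|<m$ such that $P$ is a rational function of $P_{S^*}$ (Lemma 7).
> 4. Return the weights $w'=w+K^{-1/2}\mathbf 1_{S^*}$ and their support $S$.

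The decoder fits the model to the selected features by least squares with weights $w'$. The features in $S^*$ locate the correct part of the model, and the sampled features control the error there.

### 4.3 Computational Complexity

Both algorithms take the polynomial model as input. Each deletion in Algorithm 1 solves a linear system with $2^m=(r+1)^{O(k)}$ unknowns, and there are at most $N$ deletions. The sampling scores in Algorithm 2 involve only Jacobians at random latent points. Decoding requires a nonconvex search in $k$ variables, and we do not claim that it takes time polynomial in $k$.

## 5 Examples

In the first three examples $\xi=0$, so a relative-error guarantee requires exact recovery.

**The decoder must be nonlinear.** Let the features be the $N-1$ nonconstant monomials. An omitted monomial differs from every affine function of the others by a nonzero polynomial. An affine decoder that omits any feature therefore fails almost surely.

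**The size in Theorem 1 is nearly optimal.** Let $b_1,\dots,b_s$ be the first $s$ primes, with $s$ as large as possible subject to $b=b_1\cdots b_s\le r$. For large $r$, $s$ is of order $\log r/\log\log r$. Take the $ks$ features $T_{b/b_i}(z_a)$, where $T_n(\cos\theta)=\cos n\theta$ is the Chebyshev polynomial.

Suppose feature $(a,i)$ is omitted, and replace $z_a=\cos\theta$ by $\cos(\theta+2\pi/b_i)$. Every other feature is unchanged. Since $b/b_i$ is prime to $b_i$, the omitted feature changes for all but finitely many $\theta\in[0,\pi]$. On a suitable closed interval this replacement is a diffeomorphism, and a decoder must fail at one point of each pair. Its failure probability is therefore at least some $\delta_0(r)>0$. For $\delta<\delta_0(r)$, all $ks$ features are needed.

**There is no such theorem for ReLU models.** Let $k=1$, and choose $d$ disjoint bounded intervals, each of probability $1/(2d)$. Let $p_j$ be a tent function on the $j$th interval; this uses three ReLU units. If $|S|\le d/2$, then with probability at least $1/4$ the latent point lies in an unselected interval. On this event $X_S=0$ while $X$ has no atoms, so every decoder fails. Low latent dimension alone does not imply that a few features suffice.

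**Theorem 4 needs its logarithms.** Let $J=y^1\otimes\cdots\otimes y^s$ be a single column, with independent Gaussian $y^i\in\mathbb R^q$. Row $(a_1,\dots,a_s)$ has leverage $\prod_i(y^i_{a_i})^2/\|y^i\|^2$. By the measure of a spherical cap, this exceeds $1/2$ with probability at least $c_s^q$, for some $c_s>0$. For $q$ of order $\log(1/\beta)$ we get $\sum_ju_j\ge q^s/2$. A block-diagonal matrix with $k$ copies gives a lower bound of order $k\log^s(1/\beta)$.

## 6 Extension to Experimental Design

In nonlinear regression the rows of $J(z)$ correspond to candidate experiments, and $J(z)^\top J(z)$ is the information matrix at the unknown parameter $z$. A design that is good at one parameter may be poor at another. Optimal designs that hedge over the parameter can need arbitrarily many support points (Braess and Dette, 2007). For polynomial models with a Gaussian prior, one small design reproduces the information matrix at almost every parameter.

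**Corollary 5.** *Let $J$ be as in Theorem 4, with $d\ge k$, and let $\varepsilon,\delta\in(0,1/2)$. There is a fixed nonnegative diagonal matrix $W$ with at most $C_s\,k\,\varepsilon^{-2}\log^{2s+1}(2d/\delta)$ nonzero entries such that, with probability at least $1-\delta$,*

$$(1-\varepsilon)J(Z)^\top J(Z)\preceq J(Z)^\top WJ(Z)\preceq(1+\varepsilon)J(Z)^\top J(Z).$$

## 7 Discussion

For polynomial latent models, the number of raw features needed for reconstruction follows the latent dimension. This gives a setting in which the premise of unsupervised LassoNet holds for every choice of weights. The ReLU example shows that some restriction on the model is necessary.

Our results stop short of the strongest statement one could hope for. We do not know whether $\tilde O(k)$ features give a constant error factor at every noise level. The factor in Theorem 1 is exponential in $k$, and the noise level at which Theorem 2 takes effect depends on the model. The results also concern what a selected set and a suitable decoder can achieve. They do not show that gradient training of LassoNet finds them.

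## Appendix A. Proofs

We use three published results.

- **Anti-concentration** (Carbery and Wright, 2001). There is an absolute constant $c_0\ge1$ such that every polynomial $a$ of degree at most $s$ with $\|a\|_\gamma=1$ satisfies $\mathbb P(|a(Z)|\le x)\le c_0s\,x^{1/s}$.
- **Hypercontractivity** (Nelson, 1973). If $Z,Z'$ are jointly Gaussian, each standard, with cross-covariance $\rho I$, then $\mathbb P(Z\in A,\ Z'\in A)\le\gamma(A)^{2/(1+|\rho|)}$ for every measurable $A$.
- **Matrix Chernoff bound** (Tropp, 2012). Let $H$ be a sum of independent positive semidefinite matrices of order at most $k$, each of norm at most $1/K$. Let $\mu_-$ and $\mu_+$ be the smallest and largest eigenvalues of $\mathbb EH$. For $\theta\in(0,1)$,

$$\mathbb P\big(\lambda_{\min}(H)\le(1-\theta)\mu_-\big)\le ke^{-\theta^2K\mu_-/2},\qquad \mathbb P\big(\lambda_{\max}(H)\ge(1+\theta)\mu_+\big)\le ke^{-\theta^2K\mu_+/3}.$$

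Deterministic summands of any norm are allowed in the last bound, since they can be split into small pieces.

### A.1 Algebraic lemmas

**Lemma 6.** *For any polynomials $q_1,\dots,q_m$ of degree at most $r$ on $\mathbb R^k$, there is a nonzero multilinear polynomial $Q$ in $m$ variables such that $(\partial_UQ)(q(z))\equiv0$ whenever $|U|\le m/4$.*

*Proof.* The polynomial $Q$ has $2^m$ coefficients. By the binary entropy bound there are at most $2^{0.82m}$ sets $U$ with $|U|\le m/4$. Each $(\partial_UQ)\circ q$ has degree at most $rm$. With $b=\lceil\log_2(r+1)\rceil$, its vanishing imposes at most

$$\binom{k+rm}{k}\le\big(e(1+100rb)\big)^k\le2^{10bk}=2^{0.1m}$$

homogeneous linear conditions. There are thus fewer conditions than coefficients. ∎

**Lemma 7.** *There is a set $S^*$ with $|S^*|<m$ such that each $p_j$ is a rational function of $P_{S^*}$, with a denominator that does not vanish identically on $P_{S^*}(\mathbb R^k)$.*

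*Proof.* Let $S^*$ be a minimal set of features generating the field $\mathbb R(p_1,\dots,p_d)$. Suppose $|S^*|\ge m$. By Lemma 6 these features satisfy a nonzero multilinear identity $Q$; choose one of least degree. It is not constant, so we can write $Q=x_jQ_1+Q_0$, where $Q_1\ne0$ and neither $Q_0$ nor $Q_1$ involves $x_j$. Since $Q_1$ has lower degree than $Q$, we have $Q_1\circ P\not\equiv0$. Then $p_j=-(Q_0\circ P)/(Q_1\circ P)$, which contradicts the minimality of $S^*$. ∎

**Lemma 8.** *The following holds for every $z$ outside the zero set of some nonzero polynomial. If $v_i\in P(\mathbb R^k)$, $\eta_i\downarrow0$ and $(v_i-P(z))/\eta_i\to y$, then $y\in\mathcal T_z$.*

*Proof.* Let $I$ index a maximal algebraically independent set of features. By the Jacobian criterion, $J(z)$ has rank $|I|$ outside a proper algebraic set.

For each $j\notin I$, choose a polynomial $F_j(x_I,x_j)$ of least positive degree in $x_j$ with $F_j\circ P\equiv0$. Minimality and the independence of $P_I$ give $(\partial_jF_j)\circ P\not\equiv0$. Exclude the zeros of these polynomials as well.

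At any remaining $z$, the $d-|I|$ gradients $\nabla F_j(P(z))$ are linearly independent. Their orthogonal complement has dimension $|I|$ and contains $\mathcal T_z$, so it equals $\mathcal T_z$. Since $F_j(v_i)=F_j(P(z))=0$, a first-order expansion gives $\langle\nabla F_j(P(z)),y\rangle=0$ for every $j\notin I$. ∎

### A.2 Proof of Proposition 3

Take $Q$ from Lemma 6 and put

$$a_U(z)=t^{|U|}(\partial_UQ)(q(z)).$$

If $U$ indexes a monomial of highest degree in $Q$, then $a_U$ is a nonzero constant, so the $a_U$ are not all zero. Let $T$ maximize $\|a_T\|_\gamma$, and rescale $Q$ so that this maximum is $1$. Lemma 6 forces $|T|>m/4$. Define

$$G=\Big\{z:\ \sum_U|a_U(z)|\le\frac{2^{m+1}}\beta,\quad|a_T(z)|\ge\Big(\frac{\beta}{2c_0rm}\Big)^{rm}\Big\}.$$

By Markov's inequality and anti-concentration, each of the two conditions fails with probability at most $\beta/2$.

Let $z,z'\in G$ and $h_i=(q_i(z')-q_i(z))/t$, and suppose $|h_i|\le1$ for $i\notin T$. Write $h^U=\prod_{i\in U}h_i$. Since $Q$ is multilinear, $\partial_TQ$ involves only the variables outside $T$. Its exact Taylor expansion is

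$$a_T(z')=\sum_{U\subseteq T^c}h^Ua_{T\cup U}(z).$$

Fix $j\in T$. The polynomial $\partial_{T\setminus j}Q$ involves only $x_j$ and the variables outside $T$. Expanding it in the same way, and using the last display for the terms that contain $h_j$, gives

$$a_{T\setminus j}(z')=\sum_{U\subseteq T^c}h^Ua_{(T\setminus j)\cup U}(z)+h_j\,a_T(z').$$

Therefore

$$|h_j|\le\frac{|a_{T\setminus j}(z')|+\sum_U|a_U(z)|}{|a_T(z')|}\le B.\qquad∎$$

### A.3 Proof of Theorem 1

If $\nu=0$, Lemma 7 gives exact recovery almost surely. Otherwise, run Algorithm 1 with $\omega_j^2=\mathbb E\xi_j^2+\nu^2/d$, so that $\sum_j\omega_j^2=2\nu^2$.

**Size.** The set $S_0$ exists: among the $q_j$, choose a bas of their span whose coefficient vectors have maximal volume, and apply Cramer's rule. Whenever $|S_{i-1}|\ge m$, the groups cover at least half of $S_{i-1}$, so $|S_i|\le\frac78|S_{i-1}|$. Since $(7/8)^RN\le1$, the output $S=S_R$ has fewer than $m$ elements.

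**Stability.** Proposition 3 is used at most $N$ times, because each use deletes a feature. The intersection $G$ of the resulting sets has $\gamma(G)\ge1-\delta/2$.

Let $z,z'\in G$ satisfy $|q_j(z')-q_j(z)|\le t_R$ for all $j\in S$. We have $t_{i-1}=Bt_i$, so backward induction on $i$ gives $|q_j(z')-q_j(z)|\le t_i$ for all $j\in S_i$. By the choice of $S_0$, the difference is at most $2Nt_0$ for every $j$. Hence

$$\|P(z')-P(z)\|\le2\sqrt2\,Nt_0\,\nu.\tag{1}$$

**Decoding.** Enumerate a countable dense subset of $G$. Given $x_S$, take its first point $z'$ with

$$|x_j-p_j(z')|<\omega_jt_R/2\quad\text{for all }j\in S,$$

and output $P(z')$. Output $0$ if there is no such point. This decoder is measurable.

By Markov's inequality,

$$\mathbb P\big(|\xi_j|\ge\omega_jt_R/2\text{ for some }j\in S\big)\le\frac{4m}{t_R^2}=\frac\delta4,\qquad\mathbb P\big(\|\xi\|>2\nu/\sqrt\delta\big)\le\frac\delta4 .$$

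With probability at least $1-\delta$, neither event occurs and $Z\in G$. The decoder then finds a point $z'$, because $Z$ itself satisfies the strict inequalities. The pair $(Z,z')$ meets the hypothesis of (1), so

$$\|X-D(X_S)\|\le\big(2/\sqrt\delta+2\sqrt2\,Nt_0\big)\nu .$$

Finally, $N>\max\{k,r\}$ gives $\log B\le Crm\log(N/\delta)$. Since $t_0=4\sqrt{m/\delta}\,B^R$ and $R=\lceil8\log N\rceil$, the stated value of $\Gamma$ follows. ∎

### A.4 Proof of Theorem 4

**Lemma 9.** *Let $\gamma(A)\ge\beta$, and let $M$ have $n=\lceil4\log^2(1/\beta)\rceil$ independent standard Gaussian columns. The column space of $M$ meets $A$ with probability at least $1/4$.*

*Proof.* Let $\sigma,\sigma'$ be independent and uniform on $\{\pm n^{-1/2}\}^n$. Put

$$F(M)=\mathbb E_\sigma\mathbf 1\{M\sigma\in A\},\qquad\alpha=\gamma(A),\qquad\Lambda=\log(1/\beta).$$

Then $\mathbb EF=\alpha$. Given $\sigma$ and $\sigma'$, the vectors $M\sigma$ and $M\sigma'$ are standard Gaussian with cross-covariance $\rho I$, where $\rho=\langle\sigma,\sigma'\rangle$. Hypercontractivity and the inequality $2/(1+|\rho|)\ge2-2|\rho|$ give

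$$\mathbb EF^2\le\alpha^2\,\mathbb Ee^{2\Lambda|\rho|}\le2\alpha^2e^{2\Lambda^2/n}\le4\alpha^2 .$$

The middle step uses that $\rho$ is an average of $n$ independent signs. By Cauchy–Schwarz, $\mathbb P(F>0)\ge(\mathbb EF)^2/\mathbb EF^2\ge1/4$. ∎

Now let $\mathcal L_M\subseteq\mathbb R^d$ be the span of all columns of all the matrices $J(Mx)$, $x\in\mathbb R^n$. Each column of $J(Mx)$ is a vector-valued polynomial of degree at most $s$ in $x$, and so lies in the span of its coefficient vectors. Therefore

$$\dim\mathcal L_M\le k\binom{n+s}{s}.$$

By the definition of $u_j$, the set $A_j=\{z:\ell_j(z)\ge u_j\}$ has probability at least $\beta$. If the column space of $M$ contains some $z\in A_j$, then $\mathcal T_z\subseteq\mathcal L_M$, and hence $\|\Pi_{\mathcal L_M}e_j\|^2\ge u_j$. Lemma 9 gives $u_j\le4\,\mathbb E\|\Pi_{\mathcal L_M}e_j\|^2$. Summing over $j$,

$$\sum_ju_j\le4\,\mathbb E\dim\mathcal L_M\le4k\binom{n+s}{s}.\qquad∎$$

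### A.5 Proof of Theorem 2

We may assume that $P$ is not constant. Use the parameters of Algorithm 2, and put

$$\tau=\sum_ju_j,\qquad\xi^\perp=\xi-\Pi_{\mathcal T_Z}\xi,\qquad\nu_\perp^2=\mathbb E\|\xi^\perp\|^2 .$$

**Step 1: exceptional rows carry little leverage.** Call row $j$ *exceptional* at $z$ if $\ell_j(z)>u_j$, and *ordinary* otherwise. Let $b(z)$ be the total leverage of the exceptional rows.

Every $\mathcal T_z$ lies in the span $\mathcal L$ of the coefficient vectors of $P$, and $\dim\mathcal L\le N$. Thus $\ell_j(z)\le\|\Pi_{\mathcal L}e_j\|^2$, which gives $\mathbb E\,b(Z)\le\beta N$. By Markov's inequality, the set

$$G_0=\{z:\ b(z)\le\delta/(16K)\}$$

has probability at least $1-\delta/16$.

**Step 2: sampling at a fixed point.** Fix $z\in G_0$ and a value of $\xi$. Let $V$ be a matrix whose columns are an orthonormal basis of $\mathcal T_z$. Write its rows as $V_j^\top$, so that $\|V_j\|^2=\ell_j(z)$. Put

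$$H=\sum_{j\text{ ordinary}}w_jV_jV_j^\top,\qquad g=\sum_{j\text{ ordinary}}w_jV_j\xi_j^\perp .$$

Ordinary rows with $\pi_j=0$ have $V_j=0$ and play no role. Over the randomness of $w$ we have three bounds.

1. Some exceptional row is kept with probability at most $Kb(z)\le\delta/16$.
2. We have $\mathbb EH\succeq(1-b(z))I\succeq\frac34I$, and every random summand of $H$ has norm at most $1/K$. The Chernoff bound with $\theta=1/3$ shows that $H\succeq I/2$ fails with probability at most $ke^{-K/24}\le\delta/16$.
3. Since $V^\top\xi^\perp=0$, the mean of $g$ is minus the sum of $V_j\xi_j^\perp$ over the exceptional rows. Its squared norm is at most $b(z)\|\xi^\perp\|^2$. The total variance of $g$ is at most $\|\xi^\perp\|^2/K$. Hence $\mathbb E_w\|g\|^2\le2\|\xi^\perp\|^2/K$.

**Step 3: fixing the weights.** Let $G_w$ be the set of $z\in G_0$ at which no exceptional row is kept and $H\succeq I/2$. By Steps 1 and 2, $\mathbb E_w\gamma(G_w^c)\le3\delta/16$. Three applications of Markov's inequality show that, with probability at least $1/4$ over $w$,

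$$|\mathrm{supp}\,w|\le4K\tau,\qquad\gamma(G_w)\ge1-\frac{3\delta}4,\qquad\mathbb E\big[\|g\|^2\mathbf 1\{Z\in G_0\}\big]\le\frac{8\nu_\perp^2}K.$$

Fix such a $w$. Theorem 4 with $s=r-1$, together with $\log(1/\beta)\le C_rL$, shows that $|S|\le m+4K\tau$ satisfies the stated bound.

Write $\|x\|_{w'}^2=\sum_jw'_jx_j^2$. For $Z\in G_w$, let $y$ minimize $\|\xi-y\|_{w'}$ over $\mathcal T_Z$. Put

$$H'=V^\top\mathrm{diag}(w')V\succeq I/2,\qquad g'=V^\top\mathrm{diag}(w')\,\xi^\perp .$$

The minimizer is unique and equals $y=\Pi_{\mathcal T_Z}\xi+VH'^{-1}g'$. Moreover, $\|g'\|\le\|g\|+K^{-1/2}\|\xi^\perp\|$. Thus

$$\|\xi-y\|^2\le\|\xi^\perp\|^2+8\|g\|^2+\frac8K\|\xi^\perp\|^2,$$

and therefore

$$\mathbb E\big[\|\xi-y\|^2\mathbf 1\{Z\in G_w\}\big]\le\Big(1+\frac{72}K\Big)\nu_\perp^2\le(1+\varepsilon)\nu_\perp^2.\tag{2}$$

**Step 4: the decoder.** Remove from $\mathbb R^k$ the exceptional set of Lemma 8 and the zeros of the denominators in Lemma 7. What remains is open and has full measure. Choose a compact subset $\mathcal K$ whose interior has probability at least $1-\delta/4$, and let $G=G_w\cap\operatorname{int}\mathcal K$. Then $\gamma(G)\ge1-\delta$. Let $D(x_S)$ be a measurably chosen minimizer of $\|x-v\|_{w'}$ over $v\in P(\mathcal K)$.

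The rational map of Lemma 7 is smooth near the compact set $P_{S^*}(\mathcal K)$, and so is Lipschitz on it. The weights $w'$ are positive on $S^*$. Hence there is a finite $\kappa$ with $\|v-v'\|\le\kappa\|v-v'\|_{w'}$ for all $v,v'\in P(\mathcal K)$.

For $Z\in G$, put $y_\eta=(D(X_S^\eta)-P(Z))/\eta$. Comparison with the candidate $P(Z)$ gives

$$\|y_\eta\|\le2\kappa\|\xi\|_{w'}.\tag{3}$$

By Lemma 8, every limit point $\bar y$ of $y_\eta$ as $\eta\downarrow0$ lies in $\mathcal T_Z$. For each $c\in\mathbb R^k$, the point $P(Z+\eta c)$ is also a candidate when $\eta$ is small. It follows that

$$\|\xi-\bar y\|_{w'}\le\|\xi-J(Z)c\|_{w'}.$$

So $\bar y=y$, and $y_\eta\to y$. By (3) and dominated convergence, the left side of Theorem 2 equals the left side of (2).

**Step 5: the benchmark.** The quantity $\eta^{-1}\inf_z\|X^\eta-P(z)\|$ is at most $\|\xi\|$. The candidates $P(Z+\eta c)$ show that its upper limit is at most $\|\xi^\perp\|$. Lemma 8, applied to near-minimizers, shows that its lower limit is at least $\|\xi^\perp\|$ almost surely. Dominated convergence gives $\mathrm{OPT}(\eta)/\eta^2\to\nu_\perp^2$, and (2) completes the proof. ∎

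### A.6 Proof of Corollary 5

Sample $w$ as in line 2 of Algorithm 2, with $\beta=\delta/(8d)$ and $K=3\varepsilon^{-2}\log(16k/\delta)$. Let $W=\mathrm{diag}(w)$.

With probability at least $1-\delta/8$ over $Z$, no row is exceptional. At such a point $H=V^\top WV$ has mean $I$. By the Chernoff bound, its eigenvalues lie in $[1-\varepsilon,1+\varepsilon]$ except with probability $\delta/8$ over $w$. This eigenvalue bound is equivalent to the required inequality.

The failure probability over $Z$ therefore has expectation at most $\delta/4$. By Markov's inequality, some $w$ has failure probability at most $\delta$ and at most $4K\sum_ju_j$ nonzero entries. Theorem 4 gives the stated count. ∎
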